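# The fastest collapse in the self-attention model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geshkovski, Koubbi, Polyanskiy and Rigollet proved that separated groups of tokens, evolving by self-attention at inverse temperature $\beta$, stay apart for a time exponential in $\beta$. Their bound on the time each group needs to collapse is also exponential. We determine, up to a logarithm, how fast tokens can collapse. In fixed dimension, the convex hull of any configuration recedes at most diffusively, so polynomially many tokens of macroscopic diameter need time of order at least $\beta/\log\beta$. Conversely, in dimension $d\ge3$, every rotation-invariant distribution on a cap of height $\varepsilon$ collapses by time $\frac{2+o(1)}{d-2}\beta\log\frac1{1-\varepsilon}$, and this constant is optimal. The mechanism is curvature, and it needs no symmetry: every smooth mean curvature flow of closed submanifolds of the sphere is followed by exact token trajectories, although the token density obeys a backward heat equation.

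## 1. Introduction

A Transformer passes a list of vectors, called tokens, through layers that pull each token toward a weighted average of the others. We use the idealization of [GLPR25], in which depth is a continuous time and tokens move on $\mathbb S^{d-1}$. Set
$$K(x,y)=e^{-\beta|x-y|^2/2},\qquad v[\mu](x)=\frac{\int K(x,y)\,\big(y-x+\tfrac12|y-x|^2x\big)\,\mu(dy)}{\int K(x,y)\,\mu(dy)}.\tag{1.1}$$
On the sphere, $K=e^{\beta(\langle x,y\rangle-1)}$ and the bracket is the projection $\mathsf P_x^\perp y=y-\langle x,y\rangle x$. The *self-attention model* is
$$\dot x(t)=v[\mu(t)](x(t)),\tag{SA}$$
where $\mu(t)$ is the image of a probability measure $\mu_0$ under the flow. An empirical measure $\mu_0$ gives the usual system of $n$ tokens.

Suppose the tokens start in separated caps of height $\varepsilon$. By [GKPR24, Theorem 1.2], each group contracts by time $T_1\le 2ne^{8\varepsilon\beta}+O(n\beta)$, and the groups then remain apart for an exponentially long time. That paper asks whether $T_1$ can be improved for equidistributed caps (Remark 1.8), and whether separation can be replaced by a condition on the energy (Problem 1). Both questions depend on how fast tokens can collapse, which is the subject of this paper.

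### 1.1 Main results

The *collapse time* $T_{\rm col}$ of a group of tokens is the first time its diameter is at most $\beta^{-1/2}$, the range of the interaction. Our lower bound needs no separation.

**Theorem 1.1 (Speed limit).** *Let $d\ge2$ and $\beta\ge1$. Let $H=\{x:\langle x,e\rangle\ge b\}$, with $|e|=1$, be a half-space of positive $\mu_0$-mass, and set*
$$\ell=1-\log\iint_{H\times H}K\,d\mu_0\,d\mu_0 .$$
*Then, for a universal constant $C$ and all $t\ge0$,*
$$\max_{x\in\operatorname{supp}\mu(t)}\langle x,e\rangle\ \ge\ b-C\Big(\sqrt{d\ell t/\beta}+\ell/\sqrt\beta\Big).\tag{1.2}$$
*Moreover $\ell\le1+2\log n$ for $n$ tokens, and $\ell\le C_d\log(2\beta/\mu_0(H))$ for every measure.*

For the converse we use the setting of [GKPR24, §5]. Let $\varepsilon\in(0,\frac1{16})$ and $\mathscr S_q(\varepsilon)=\{x\in\mathbb S^{d-1}:\langle x,w_q\rangle\ge1-\varepsilon\}$. Let $\mu_0=\frac1k\sum_{q=1}^k\nu_q$, where $\nu_q$ is a probability measure on $\mathscr S_q(\varepsilon)$. Write $\alpha$ for the largest inner product between points of distinct caps $\mathscr S_q(2\varepsilon)$, and put
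$$\gamma=1-\alpha-8\varepsilon-\beta^{-1}\log(2k^2/\varepsilon),$$
with $\gamma=1$ if $k=1$.

**Definition 1.2 (Isotropic caps).** The measure $\mu_0$ is *isotropic* if each $\nu_q$ is invariant under a group $\Gamma_q$ which is either

1. the group of all isometries of the sphere fixing $w_q$, or
2. when $d=3$, the group of rotations about $w_q$ by multiples of $2\pi/N$.

We denote by $p\ge0$ the infimum of the orbit masses $\nu_q(\Gamma_qx)$ over all $q$ and $x\in\operatorname{supp}\nu_q$.

The first case contains the uniform measure on a cap. The second contains finite configurations such as polar grids.

**Theorem 1.3 (Equidistributed caps).** *Fix $d\ge3$. Consider isotropic measures with $\gamma$ bounded below by a positive constant, $\varepsilon\beta\to\infty$ and, in case 2, $N^2/(\varepsilon\beta)\to\infty$. If $k\ge2$, assume also that*
$$\varepsilon\min\{\varepsilon\beta,\ \log(2/p)\}\le c_d\gamma\tag{1.3}$$
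*for a sufficiently small $c_d>0$. Let $T_{\rm col}$ be the largest collapse time of the $k$ groups. Then:*

1. *We have*
$$T_{\rm col}\le\frac{2+o(1)}{d-2}\,\beta\log\frac1{1-\varepsilon},\tag{1.4}$$
*with equality if each $\nu_q$ is carried by one orbit on the boundary of its cap.*
2. *For $0<\lambda\le\gamma$ and large $\beta$, every group has squared diameter at most $e^{-\lambda\beta}$ throughout $[T_{\rm col}+\lambda\beta,\,e^{\gamma\beta}]$.*
3. *If the $\nu_q$ are uniform on their caps, then $T_{\rm col}\ge c_d\,\varepsilon\beta/\log(\varepsilon\beta)$ for large $\beta$. This part does not need (1.3).*

For these data, $T_1$ therefore drops from exponential to linear in $\beta$. Applying (1.4) to a regular polygon in $\mathbb S^2\subset\mathbb S^{d-1}$ with $\varepsilon=\frac1{20}$, and (1.2) to both ends of a diameter, gives the following.

**Corollary 1.4.** *Fix $d\ge3$, and suppose $n/\sqrt\beta\to\infty$ and $\log n=O(\log\beta)$. The least collapse time among configurations of $n$ tokens with diameter at least $\frac12$ lies between $c\beta/\log\beta$ and $C\beta$.*

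The right side of (1.4) is asymptotically $2\beta$ times the extinction time of the boundary of the cap under mean curvature flow. This is an instance of a general fact.

Let $(M_s)_{s\in[0,S]}$ be a smooth mean curvature flow of closed embedded $m$-dimensional submanifolds of $\mathbb S^{d-1}$, with $1\le m\le d-1$ and mean curvature vector $\mathbf H$. Choose a smooth positive probability density $\rho_S$ on $M_S$ and solve
$$\partial_s\rho=-2\Delta\rho+|\mathbf H|^2\rho\tag{1.5}$$
backward from $s=S$, where $\partial_s$ follows the normal motion. Let $X(s,\cdot):M_0\to M_s$ be the flow of $\mathbf H+2\nabla\log\rho$. It carries $\sigma=\rho_0\,\mathrm{vol}$ to $\rho_s\,\mathrm{vol}$.

**Theorem 1.5 (Every mean curvature flow occurs).** *There is $A=A(m)$ such that, for large $\beta$ and every $n\ge\beta^A$, there are points $a_1,\dots,a_n\in M_0$ and an exact $n$-token solution of (SA) with*
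$$\max_i\sup_{s\in[0,S]}|x_i(2\beta s)-X(s,a_i)|\le C/\beta .$$
*The constant $C$ does not depend on $n$ or $\beta$, and the empirical measure of the $a_i$ tends to $\sigma$. If $M_0$ is a connected curve, $n\ge\beta^{1/2+\delta}$ suffices for any fixed $\delta>0$.*

**Remark 1.6 (On (1.3)).** For several exactly uniform caps, (1.3) requires $\varepsilon\lesssim\beta^{-1/2}$. In this range the earlier bound on $T_1$ reaches $e^{c\sqrt\beta}$. For fixed small $\varepsilon$, the condition allows each cap to be filled with $e^{c\gamma/\varepsilon}$ orbits of equal mass.

**Remark 1.7 (Scope).** Theorem 1.1 holds for all data. The fast trajectories are either symmetric or specially chosen, and we do not claim that random configurations follow them.

### 1.2 Discussion and outline

**The speed limit (§2).** Tokens can move at speed of order $\beta^{-1/2}$, so velocity bounds cannot exclude collapse in time of order $\sqrt\beta$. We instead show that an exponentially weighted energy is almost increasing. The error is controlled because the Gaussian kernel is positive definite.

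**Equidistributed caps (§3).** The outermost token is pulled inward at least as fast as if it saw only its own orbit. That orbit is a sphere of dimension $d-2$, which explains the restriction $d\ge3$.

**Mean curvature flow (§4).** Equation (1.5) is ill-posed forward in time, so a Grönwall argument is not available. We prescribe the normal error at the initial time and the tangential error at the final time, and prove an estimate for this boundary value problem that is uniform in $\beta$.

**On the initial configuration (§5).** We show that the token threshold $\sqrt\beta$ is optimal up to a logarithm, that $\ell$ in (1.2) cannot be replaced by a constant, and that energy levels do not force metastability.

### 1.3 Related work

**Self-attention dynamics.** The closest work is [GKPR24]. For the unnormalized model, [CLPR25] proves fast contraction in caps of angular radius $O(\beta^{-1/2})$, that is, for bounded $\varepsilon\beta$. Low-temperature estimates up to times of order $\log\beta$ appear in [ABRR26].

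The time scale $\beta$ and the backward heat equation on the sphere were identified in [BPA25], which shows that smooth solutions satisfy the mean-field equation up to a vanishing residual. The case $M_s=\mathbb S^{d-1}$ of Theorem 1.5 provides exact trajectories that follow them. The short-wave instability that obstructs a direct argument is studied in [BPA24].

**Curvature and point clouds.** It is known that Gaussian averaging on a submanifold produces mean curvature plus a density gradient [CL06, HM06]. A short-time statement for attention is in [VBA26]. Denoising schemes often remove the tangential motion [WC10], and [BR20] proves consistency and barrier properties for curvature motion of point clouds. Theorem 1.5 concerns the unmodified dynamics over the whole interval of smooth existence.

**Methods.** The exponential weight is modeled on Davies' method for heat kernels [Dav87], and one-sided coarsening bounds valid for all data go back to [KO02]. Comparison with a collapsing shell is used for radial aggregation equations in [BCL09]. Combining a high-order approximate solution with a linear estimate is classical [ABC94], and our boundary conditions follow the Lyapunov–Perron method. Lemma A.2 is a variant of the compactness results in [BBM01, GS16].

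## 2. The speed limit

We allow a small forcing term, which is needed in §3.

**Lemma 2.1.** *Let a probability measure $\nu(t)$ on the sphere be transported by $v[\nu(t)]+f$, where $|f|\le\delta$ on its support. For $\theta\in(0,1]$ and $\vartheta=\theta e$, set*
$$W(x,y)=K(x,y)e^{\sqrt\beta\langle\vartheta,x+y\rangle},\qquad \mathsf E_\theta(t)=\iint W\,d\nu(t)\,d\nu(t).$$
*Then $\frac d{dt}\log\mathsf E_\theta\ge-Cd\theta^2-4\delta\sqrt{d\beta}$, with $C$ universal.*

*Proof.* Put $u=\sqrt\beta(y-x)$, and let $\mathbb E$ denote expectation under $W\,\nu\otimes\nu/\mathsf E_\theta$.

**Step 1. Displacements are sub-Gaussian.** Let $\tilde\nu=e^{\sqrt\beta\langle\vartheta,x\rangle}\nu$. For $\zeta\in\mathbb R^d$, completing the square gives
$$\mathbb Ee^{\langle\zeta,u\rangle}=e^{|\zeta|^2/2}\,\frac{\iint K(x+\zeta/\sqrt\beta,y)\,d\tilde\nu\,d\tilde\nu}{\iint K(x,y)\,d\tilde\nu\,d\tilde\nu}\le e^{|\zeta|^2/2}.$$
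The inequality is Cauchy–Schwarz for the positive definite, translation-invariant kernel $K$ on $\mathbb R^d$. With $u_1=\langle u,e\rangle$, it follows that
$$\mathbb E|u|^2\le d,\qquad\mathbb E|u|^4\le Cd^2,\qquad\mathbb E\big[(1+u_1^4)e^{2|u_1|}\big]\le C.\tag{2.1}$$

**Step 2. Using the dissipation.** By symmetry,
$$\dot{\mathsf E}_\theta=2\sqrt\beta\iint\langle\dot x,u+\vartheta\rangle W\,d\nu\,d\nu .$$
By (2.1), the forcing contributes at least $-4\delta\sqrt{d\beta}\,\mathsf E_\theta$.

The vector $V(x)=\sqrt\beta\,v[\nu](x)$ is an orthogonal projection of the attention average of $u$. Hence $\int\langle V,u\rangle K\,\nu(dy)=\int|V|^2K\,\nu(dy)$. With $g=(u+\vartheta)e^{\langle\vartheta,u\rangle}-u$, we obtain
$$\int\langle V,u+\vartheta\rangle e^{\langle\vartheta,u\rangle}K\,\nu(dy)=\int\big(|V|^2+\langle V,g\rangle\big)K\,\nu(dy)\ge-\frac14\int|g|^2K\,\nu(dy).$$
Multiply by $2e^{2\sqrt\beta\langle\vartheta,x\rangle}$ and integrate in $x$. The unforced part of $\dot{\mathsf E}_\theta/\mathsf E_\theta$ is then at least $-\frac12\mathbb E\big[|g|^2e^{-\theta u_1}\big]$. Finally,
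$$|g|e^{-\theta u_1/2}=\big|2\sinh(\theta u_1/2)\,u+e^{\theta u_1/2}\vartheta\big|\le\theta\,(1+|u||u_1|)\,e^{|u_1|/2}.$$
By (2.1) and Cauchy–Schwarz, the square of the right side has expectation at most $Cd\theta^2$. ∎

*Proof of Theorem 1.1.* Let $b(t)$ be the left side of (1.2). Then $\mathsf E_\theta(0)\ge e^{2\theta\sqrt\beta\,b-\ell+1}$ and $\mathsf E_\theta(t)\le e^{2\theta\sqrt\beta\,b(t)}$. Lemma 2.1 gives
$$2\sqrt\beta\,(b-b(t))\le\ell/\theta+Cd\theta t.$$
Choosing $\theta=\min\{1,\sqrt{\ell/(dt)}\}$ proves (1.2). The same bound holds with forcing, as long as $4\delta\sqrt{d\beta}\,t\le1$.

For $n$ tokens, one diagonal term contributes $n^{-2}$ to the integral defining $\ell$. In general, split the support into $L$ cells of diameter at most $\beta^{-1/2}$. Cauchy–Schwarz gives
$$\iint_{H\times H}K\,d\mu_0\,d\mu_0\ge e^{-1/2}\mu_0(H)^2/L,\tag{2.2}$$
and one can take $L\le C_d\beta^{(d-1)/2}$. ∎

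**Remark 2.2.** The unnormalized model of [GKPR24] multiplies $v[\nu](x)$ by a number in $(0,1]$. The inequality in Step 2 is pointwise in $x$, so Theorem 1.1 holds for that model too.

## 3. Equidistributed caps

*Proof of Theorem 1.3.* Constants depend only on $d$. The extrema over the support used below are Lipschitz in time, and we differentiate them almost everywhere along an extremal trajectory.

**Step 1. Decoupling the caps.** This step follows [GKPR24]. Suppose each transported measure $\nu_q(t)$ is supported in $\mathscr S_q(2\varepsilon)$. Inner products within such a cap are at least $1-8\varepsilon$, so a token gives attention at most $ke^{-(1-\alpha-8\varepsilon)\beta}$ to the other caps. On $\operatorname{supp}\nu_q(t)$ we therefore have
$$v[\mu(t)]=v[\nu_q(t)]+f,\qquad|f|\le\varepsilon\delta,\qquad\delta:=e^{-\gamma\beta}.\tag{3.1}$$
At a minimizer of $\langle x,w_q\rangle$ we have $\langle v[\nu_q](x),w_q\rangle\ge0$. The support condition, and with it (3.1), thus persists for $t\le e^{\gamma\beta}$.

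**Step 2. An isolated cap.** Fix $q$ and drop it from the notation. Let $\bar\nu(t)$ solve (SA) starting from $\nu$ alone. It is $\Gamma$-invariant by uniqueness. Let $r(t)$ be the angular radius of its support about $w$, and put $\kappa=\beta\sin^2r$.

Take an outermost point $x=w\cos r+\omega\sin r$ and another point $y=w\cos r'+\omega'\sin r'$ of the support, where $\omega,\omega'$ are unit vectors orthogonal to $w$. Then $r'\le r$ and
$$\langle\mathsf P_x^\perp y,w\rangle=\sin r\,\big(\sin r\cos r'-\cos r\sin r'\,\langle\omega,\omega'\rangle\big).$$
The attention average of $\langle\omega,\omega'\rangle$ over the orbit of $y$ is $a(\beta\sin r\sin r')$, where
$$a(\tau)=\partial_\tau\log\int_\Gamma e^{\tau\langle\omega,g\omega'\rangle}dg .$$
This function vanishes at $0$ and is nondecreasing by convexity. The orbit average of $\langle\mathsf P_x^\perp y,w\rangle$ is therefore at least $\sin^2r\cos r\,(1-a(\kappa))$.

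For the full group, $1-\langle\omega,g\omega'\rangle$ has density proportional to $(z(2-z))^{(d-4)/2}$ on $[0,2]$. The function $\psi(\kappa)=\kappa(1-a(\kappa))$ is then independent of $\omega,\omega'$, continuous and positive. Rescaling $z$ by $\kappa$ gives
$$\lim_{\kappa\to\infty}\psi(\kappa)=\frac{\int_0^\infty z^{(d-2)/2}e^{-z}dz}{\int_0^\infty z^{(d-4)/2}e^{-z}dz}=\frac{d-2}2 .$$

For the cyclic group, $\kappa(1-a(\kappa))$ is the ratio of the $N$-point Riemann sums of $\kappa(1-\cos\varphi)e^{-\kappa(1-\cos\varphi)}$ and $e^{-\kappa(1-\cos\varphi)}$. Both functions have total variation $O(1)$, and the second has mean at least $c\kappa^{-1/2}$ when $\kappa\ge\frac1{16}$. The ratio is thus $\psi(\kappa)+O(\sqrt\kappa/N)$, uniformly in $\omega,\omega'$.

Since $r$ is nonincreasing, $\kappa\le2\varepsilon\beta$. In both cases we conclude that
$$\frac d{dt}\log\cos r\ge(1+o(1))\frac{\psi(\kappa)}\beta\qquad\text{while }\kappa\ge\tfrac1{16}.\tag{3.2}$$
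The time needed to reach $\kappa\le\frac1{16}$, and hence diameter at most $\frac12\beta^{-1/2}$, is at most
$$(1+o(1))\int_{1/16}^{\beta(2\varepsilon-\varepsilon^2)}\frac{d\kappa}{2(1-\kappa/\beta)\psi(\kappa)}=\frac{2+o(1)}{d-2}\,\beta\log\frac1{1-\varepsilon}.$$

For a single boundary orbit, (3.2) is an equality. It then takes asymptotically the same time to reach $\kappa=1$, and until that time the diameter is at least $\sqrt3\,\beta^{-1/2}$.

**Step 3. Restoring the other caps.** Let $k\ge2$ and $\Lambda=\min\{\varepsilon\beta,\log(2/p)\}$. We claim that, at every $x\in\operatorname{supp}\bar\nu(t)$, the attention average of $\beta|y-x|^2$ is at most $C\Lambda$. The bound $8\varepsilon\beta$ follows from the diameter of the cap.

For the other bound, let $\varsigma$ be the invariant probability measure on the orbit of $x$, and let $\varsigma_0$ be its mass in the closed ball of radius $\beta^{-1/2}$ about $x$. Then $\int K(x,y)\,\bar\nu(dy)\ge e^{-1/2}p\,\varsigma_0$. By homogeneity, every set of diameter $\beta^{-1/2}$ has $\varsigma$-mass at most $\varsigma_0$. Using invariance and a tiling of $\mathbb R^d$ by cubes of that diameter, we get
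$$\int e^{-\beta|x-y|^2/4}\,\bar\nu(dy)=\iint e^{-\beta|x'-y|^2/4}\,\varsigma(dx')\,\bar\nu(dy)\le C\varsigma_0 .$$
So the attention average of $e^{\beta|y-x|^2/4}$ is at most $C/p$, and Jensen's inequality proves the claim.

Let $\Delta(t)$ be the largest distance between the true and isolated trajectories of the same token. Differentiating (1.1) with respect to all positions in the unit ball gives an operator whose supremum norm is at most $C$ times one plus the largest attention average of $\beta|y-x|^2$. While $\Delta\le1/\beta$, the weights change by bounded factors along the segment joining the two configurations. Therefore
$$\dot\Delta\le C\Lambda\Delta+\delta .$$
For $t\le3\varepsilon\beta$, condition (1.3) yields $\Delta\le\beta e^{-\gamma\beta/2}\ll1/\beta$. Together with Step 2, this proves part 1.

**Step 4. Collapsed groups stay together.** Suppose a group has diameter $D\le\beta^{-1/2}$, attained at $x,x'$, and put $e=(x-x')/D$. Let $\bar y,\bar y'$ be the attention averages of the group as seen from $x,x'$. Both attention distributions dominate $e^{-1/2}\nu(t)$, so $\langle e,\bar y-\bar y'\rangle\le(1-e^{-1/2})D$.

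Also $\langle e,x\rangle=-\langle e,x'\rangle=D/2$, and both $\langle\bar y,x\rangle$ and $\langle\bar y',x'\rangle$ are at least $1-D^2/2$. Hence, for $\beta\ge5$,
$$\dot D\le-(e^{-1/2}-D^2/2)D+2\delta\le-D/2+2\delta .$$
For large $\beta$ the condition $D\le\beta^{-1/2}$ persists, and $D(t)\le\beta^{-1/2}e^{-(t-T_{\rm col})/2}+4\delta$. This proves part 2.

**Step 5. The lower bound.** For a uniform cap and a unit vector $e\perp w$, both half-spaces $\{\pm\langle x,e\rangle\ge\sqrt\varepsilon/2\}$ have mass at least $c$. We may take $L\le C(\varepsilon\beta)^{(d-1)/2}$ in (2.2), so $\ell\le C\log(\varepsilon\beta)$. By (3.1) and the forced version of (1.2), the diameter stays above $\sqrt\varepsilon/2$ until time $c\,\varepsilon\beta/\log(\varepsilon\beta)$. This proves part 3. ∎

## 4. Mean curvature flow

We now prove Theorem 1.5. Write $M=M_0$ and $h=\beta^{-1/2}$, and fix $J=m+5$ and $Q=2J+m+3$. Constants may depend on the flow and on $\rho_S$, but not on $h$ or $n$.

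### 4.1 An approximate solution

We choose the labels $a_i$ so that their empirical measure $\sigma_n$ satisfies, for some fixed $l$,
$$\Big|\int\varphi\,d(\sigma_n-\sigma)\Big|\le Ch^Q\max_{j\le l}h^j\|\varphi\|_{C^j}.\tag{4.1}$$
To do this, partition $M$ into $O(n^{m/(m+1)})$ cells of diameter $O(n^{-1/(m+1)})$ and round their masses to multiples of $1/n$. Then $W_1(\sigma_n,\sigma)\le Cn^{-1/(m+1)}$, which gives (4.1) with $A=(m+1)(Q+1)/2$.

On a connected curve, take labels equally spaced with respect to $\sigma$. The periodic trapezoidal rule has error $O(n^{-l}\|\varphi\|_{C^l})$, so $n\ge\beta^{1/2+\delta}$ and $l\ge Q/(2\delta)$ suffice.

For an embedding $Y:M\to\mathbb R^d$, write
$$u=\frac{Y(b)-Y(a)}h,\quad K=e^{-|u|^2/2},\quad Z(a)=h^{-m}\!\int K\,\sigma_n(db),\quad\mathbb E_ag=\frac{\int gK\,\sigma_n(db)}{\int K\,\sigma_n(db)}.$$
By (1.1), in the time $s=t/(2\beta)$ the velocity field is
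$$F[Y](a)=2h^{-1}\mathbb E_au+\big(\mathbb E_a|u|^2\big)Y(a).$$
Let $F^\sigma$ be the same expression with $\sigma$ in place of $\sigma_n$. By Lemma A.1, $F^\sigma[Y]$ is smooth up to $h=0$, has an even Taylor series in $h$, and differs from $F[Y]$ by $O(h^{2J+2})$. Its value at $h=0$ is
$$F_0[Y]=\mathbf H_Y+mY+2\nabla\log\rho_Y .$$
Here $\mathbf H_Y$ is the Euclidean mean curvature vector and $\rho_Y=d\sigma/d\mathrm{vol}_Y$. Since $\mathbf H_X+mX=\mathbf H$, we have $\partial_sX=F_0[X]$. Let $L_0$ be the linearization of $F_0$ at $X$. Below, "normal" means normal in $\mathbb R^d$.

**Lemma 4.1 (Triangular structure).**

1. *The equation $(\partial_s-L_0)w=f$ has a smooth solution for every smooth $f$ and every smooth prescribed normal part of $w(0)$.*
2. *Every smooth normal field at a time $s_0$ extends to a smooth normal field $\phi$ on $[0,s_0]$ with $\partial_s\phi+L_0^*\phi=0$. The adjoint is taken in $L^2(\sigma)$.*

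*Proof.* Reparametrize $X$ infinitesimally by a time-dependent vector field $\zeta$ on $M$. Every term of $F_0$ is transported, except that $\log\rho$ also changes by $-\operatorname{div}_\sigma\zeta$. Hence
$$(\partial_s-L_0)(DX\,\zeta)=DX\,(\partial_s\zeta+2\nabla\operatorname{div}_\sigma\zeta),\tag{4.2}$$
which is tangent. The normal part of $(\partial_s-L_0)w$ is therefore $\mathcal Pw^\perp$ for an operator $\mathcal P$ on normal fields.

Because $\nabla\log\rho_Y$ is tangent to $Y$, it contributes only terms of order at most one to $\mathcal P$. So $\mathcal P$ is forward parabolic, with the principal part $\partial_s-\Delta^\perp$ of linearized mean curvature flow.

For part 1, solve $\mathcal Pw^\perp=f^\perp$ forward in time. By (4.2), it remains to solve $\partial_s\zeta+2\nabla\operatorname{div}_\sigma\zeta=g$ for a given smooth $g$. Solve $\partial_s\chi+2\operatorname{div}_\sigma\nabla\chi=\operatorname{div}_\sigma g$ backward from $\chi(S)=0$, and set $\zeta(s)=-\int_s^S(g-2\nabla\chi)$. Then $\operatorname{div}_\sigma\zeta=\chi$, so $\zeta$ is a solution.

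For part 2, solve the backward parabolic equation $\mathcal P^*\phi=0$. Then $\iint\phi\cdot(\partial_s-L_0)w\,d\sigma\,ds=0$ for every smooth $w$ compactly supported in time. ∎

Set $Y=X+\sum_{j=1}^Jh^{2j}X_j$. The coefficient of $h^{2j}$ in $\partial_sY-F^\sigma[Y]$ is $(\partial_s-L_0)X_j$ plus a smooth function of the earlier terms. We cancel these coefficients successively using Lemma 4.1, with initial normal parts
$$X_j^\perp=-\tfrac12\Big(\sum_{0<i<j}X_i\cdot X_{j-i}\Big)X\qquad\text{at }s=0.$$
This choice gives $|Y(0,\cdot)|=1+O(h^{2J+2})$. After dividing $Y$ by $|Y(0,\cdot)|$, we have a family of embeddings, smooth in $h^2$, with
$$|Y(0,\cdot)|=1,\qquad Y=X+O(h^2),\qquad\partial_sY-F[Y]=O(h^{2J+2}).\tag{4.3}$$

### 4.2 The linear estimate

Let $L$ be the linearization of $F$ at $Y$. It acts on functions $w:\{a_1,\dots,a_n\}\to\mathbb R^d$. Let $\Pi$ and $\Pi^\perp$ be the tangent and normal projections of $Y$, and write $\xi=\Pi w$ and $\eta=\Pi^\perp w$.

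**Proposition 4.2.** *For small $h$, the problem*
$$\partial_sw=Lw+f,\qquad\eta(0)=\eta_0,\qquad\xi(S)=0$$
*has a unique solution, and $\|w\|_\infty\le Ch^{-2-m/2}\big(\|f\|_\infty+\|\eta_0\|_\infty\big)$.*

*Proof.* This is a linear ODE with as many boundary conditions as unknowns, so it suffices to prove the estimate. Put $\mathfrak d=\|f\|_\infty+\|\eta_0\|_\infty$ and $[w]=w(b)-w(a)$. Define
$$(w,w')=\int w\cdot w'\,Z\,d\sigma_n,\qquad\|w\|^2=(w,w),\qquad\mathsf D=h^{-2}\int\mathbb E_a|[\eta]|^2\,Z\,d\sigma_n .$$

A *symbol* is a function $g(a,b,u)$ that is smooth in $(a,b)$ and polynomial in $u$. By Lemma A.1, $Z\asymp1$ and the moments $\mathbb E_a|u|^j$ are bounded. Moreover, with $G$ a standard Gaussian on the tangent space at $a$,
$$\mathbb E_ag=\begin{cases}O(h)&\text{if $g$ is odd in }u,\\ \mathbb E\,g(a,a,G)+O(h^2)&\text{if $g$ is even in }u.\end{cases}\tag{4.4}$$
In particular $\mathbb E_auu^\top=\Pi+O(h^2)$. Since $Y$ is an embedding,
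$$|\Pi^\perp(a)u|+|\Pi^\perp(b)u|\le Ch|u|^2,\qquad|\Pi(a)-\Pi(b)|\le Ch|u|.\tag{4.5}$$

Differentiation gives $L=L_1+L_2+\mathbb E_a|u|^2$, where
$$L_1w=2h^{-2}\,\mathbb E_a\big((I-uu^\top)[w]\big),\qquad L_2w=h^{-1}\,\mathbb E_a\big(q\;u\cdot[w]\big),$$
$$q(a,b)=V(a)+\big(2+\mathbb E_a|u|^2-|u|^2\big)Y(a),\qquad V=2h^{-1}\mathbb E_au=O(1).$$
Up to a negligible error $O(h^{2J+2})$, $q$ is an even symbol. The measure $K\,\sigma_n\otimes\sigma_n$ is symmetric. Consequently $L_1$ is symmetric for $(\cdot,\cdot)$, and kernels bounded by a polynomial in $|u|$ define uniformly bounded operators.

**Step 1. Normal and mixed terms.** By (4.5), $|u\cdot[\eta]|\le Ch|u|^2(|\eta(a)|+|\eta(b)|)$. Symmetrizing in $a,b$ gives
$$(L_1\eta,\eta)=-\mathsf D+O(\|\eta\|^2),\qquad\|L_2\eta\|\le C\|\eta\|.$$

Suppose a matrix kernel $B$ satisfies $|B|\le Ch^{-1}(1+|u|)^3$ and $|\mathbb E_aB|\le C$. Writing $\eta(b)=\eta(a)+[\eta]$ and using Cauchy–Schwarz, we get
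$$\|\mathbb E_a(B\eta(b))\|\le C\big(\|\eta\|+\mathsf D^{1/2}\big).\tag{4.6}$$
By (4.4) and (4.5), this applies to
$$B_1=h^{-2}\,\Pi(a)(I-uu^\top)\Pi^\perp(b)\qquad\text{and}\qquad B_2=h^{-1}u\,q(b,a)^\top.$$
Indeed, $h^2B_1$ is even with Gaussian mean zero, and $hB_2$ is odd.

Now $\Pi L_1\eta=2\,\mathbb E_a(B_1\eta(b))+O(|\eta(a)|)$. Exchanging $a$ and $b$, and using $\mathbb E_a(qu^\top)=O(h)$, also gives
$$(L_2\xi,\eta)=-\big(\xi,\mathbb E_a(B_2\eta(b))\big)+O(\|\xi\|\|\eta\|).$$
Therefore
$$|(L\eta,\xi)|+|(L\xi,\eta)|\le C\|\xi\|\big(\|\eta\|+\mathsf D^{1/2}\big).$$

**Step 2. Tangential terms.** Write the Gaussian kernel as $\langle\Phi(x),\Phi(y)\rangle_{L^2(\mathbb R^d)}$, where $\Phi(x)$ is a multiple of $e^{-|\cdot-x|^2/h^2}$. Set
$$\Xi=h^{-m/2}\!\int D\Phi(Y)\xi\,d\sigma_n,\qquad\Theta=h^{-m/2}\!\int(V\cdot\xi)\,\Phi(Y)\,d\sigma_n .$$
We have $\nabla_yK=-h^{-1}uK$ and $\nabla_x\nabla_yK=h^{-2}(I-uu^\top)K$. Using (4.4) and $\Pi Y=O(h^2)$, we find
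$$(L_1\xi,\xi)=2\|\Xi\|_{L^2}^2+O(\|\xi\|^2),\qquad(L_2\xi,\xi)=-\langle\Theta,\Xi\rangle_{L^2}+O(\|\xi\|^2).$$
Since $\|\Theta\|_{L^2}\le C\|\xi\|$, it follows that $(L\xi,\xi)\ge-C\|\xi\|^2$.

**Step 3. An energy inequality.** Both $\partial_s\Pi$ and $\partial_sZ$ are bounded, the latter because $|\partial_sK|\le C|u|^2K$. Steps 1 and 2 give
$$\partial_s\|\eta\|^2\le-\mathsf D+C\|w\|^2+\|f\|^2,\qquad\partial_s\|\xi\|^2\ge-\mathsf D-C\|w\|^2-\|f\|^2 .$$
Thus $U=\|\xi\|^2-\|\eta\|^2$ satisfies $U'\ge-CU-2C\|\eta\|^2-2\|f\|^2$ and $U(S)\le0$. Integrating backward bounds $U$ from above by $C(\int_0^S\|\eta\|^2ds+\mathfrak d^2)$. Integrating the inequality for $\eta$ forward then yields
$$\sup_s\|w\|^2+\int_0^S\mathsf D\,ds\le C\Big(\int_0^S\|\eta\|^2ds+\mathfrak d^2\Big).\tag{4.7}$$

**Step 4. Removing the integral on the right.** We claim that $\int_0^S\|\eta\|^2ds\le C\mathfrak d^2$ for small $h$. If not, there are solutions along a sequence $h\to0$ with $\int_0^S\|\eta\|^2ds=1$ and $\mathfrak d\to0$.

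Let $L^*$ be the adjoint of $L$ in $L^2(\sigma_n)$. We first show that $L^*\phi\to L_0^*\phi$ uniformly for every smooth $\phi$. Let $L^\sigma$ be the linearization of $F^\sigma$ at $Y$. By Lemma A.1, $L^*\phi=(L^\sigma)^*\phi+o(1)$, and $h^2(L^\sigma)^*\phi$ is smooth up to $h=0$. For every smooth $\varphi$,
$$\int(L^\sigma)^*\phi\cdot\varphi\,d\sigma=\int\phi\cdot L^\sigma\varphi\,d\sigma\longrightarrow\int\phi\cdot L_0\varphi\,d\sigma .$$
The first three Taylor coefficients of $h^2(L^\sigma)^*\phi$ must therefore be $0$, $0$ and $L_0^*\phi$, which proves the convergence.

Take $\phi$ from Lemma 4.1(2). By (4.7),
$$\partial_s\int w\cdot\phi\,d\sigma_n=\int\big(f\cdot\phi+w\cdot(\partial_s\phi+L^*\phi)\big)\,d\sigma_n\longrightarrow0$$
uniformly in $s$. The initial value tends to zero, because $\phi$ is normal to $X$ and $Y\to X$. Since $\phi(s_0)$ is an arbitrary normal field, $\int\eta(s_0)\cdot\varphi\,d\sigma_n\to0$ for every $s_0$ and every smooth $\varphi$.

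By Lemma A.2, $\|\eta(s_0)\|\to0$ along any subsequence on which $\mathsf D(s_0)$ is bounded. So for each $\tau>0$, the bounded functions $(\|\eta\|^2-\tau\mathsf D)_+$ tend to zero pointwise in $s$. Integrating and using (4.7) gives $1\le C\tau+o(1)$, a contradiction for small $\tau$. This proves the claim, and hence $\sup_s\|w\|\le C\mathfrak d$.

**Step 5. The supremum norm.** The terms of $Lw(a)$ involving $w(b)$ are bounded by
$$Ch^{-2}\big(\mathbb E_a|w(b)|^2\big)^{1/2}\le Ch^{-2-m/2}\|w\|.$$
By (4.4), the remaining terms equal $-2h^{-2}\eta(a)+O(|w(a)|)$. With $R=Ch^{-2-m/2}\mathfrak d$, at each label we thus have
$$\partial_s|\eta|\le-2h^{-2}|\eta|+C|w|+R,\qquad\partial_s|\xi|\ge-C|w|-R .$$
The first inequality gives $\sup|\eta|\le|\eta_0|+Ch^2(\sup|w|+R)$. The second, integrated backward, gives $\sup|\xi|\le C(\sup|\eta|+R)$. For small $h$ these combine to $\sup|w|\le CR$. ∎

### 4.3 An exact solution

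*Proof of Theorem 1.5.* We look for $x=Y+w$ with $\partial_sx=F[x]$, subject to
$$\xi(S)=0,\qquad\eta(0)=\big(\sqrt{1-|\xi(0)|^2}-1\big)Y(0).\tag{4.8}$$
The vector $Y(0)$ is a unit normal, so (4.8) forces $|x(0)|=1$. The field $F$ is tangent to the product of spheres. Hence $x$ remains on it and solves (SA) in the time $t=2\beta s$.

The equation for $w$ is
$$\partial_sw=Lw+\big(F[Y]-\partial_sY\big)+\big(F[Y+w]-F[Y]-Lw\big).$$
On bounded sets, the second derivative of $F$ in the supremum norm is $O(\beta^3)=O(h^{-6})$, uniformly in $n$. Indeed, $F=2\beta v$, and each derivative of the normalized weights costs $O(\beta)$.

Given $w$, freeze the last bracket and the right side of (4.8), and solve the resulting linear problem by Proposition 4.2. On the ball $\|w\|_\infty\le h^{9+m}$, this map has Lipschitz constant $O(h^{-2-m/2}h^{-6}h^{9+m})=o(1)$. By (4.3), it sends $0$ to an element of size $O(h^{2J-m/2})=o(h^{9+m})$. It therefore has a fixed point, and $x=X+O(h^2)$ at every label. ∎

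## 5. On the initial configuration

### 5.1 The number of tokens

The confinement argument of [GKPR24] adapts to a single gap.

**Proposition 5.1.** *Suppose $n$ tokens lie in $\{\langle x,w\rangle\ge\frac12\}$ and have diameter $D$. Their diameter remains at least $D/(12n)$ up to time*
$$\frac D{32n^2}\exp\Big(\frac{\beta D^2}{288n^2}\Big).$$

*Proof.* The cap is invariant. With $a_{ij}$ the attention weights, the points $y_i=x_i/\langle x_i,w\rangle$ satisfy
$$\dot y_i=\sum_ja_{ij}\frac{\langle x_j,w\rangle}{\langle x_i,w\rangle}(y_j-y_i),\qquad|x_i-x_j|\le|y_i-y_j|\le6|x_i-x_j| .$$
Project the $y_i$ onto the direction of an initial diameter. A gap of length at least $G=D/n$ splits them into two groups. While the gap exceeds $G/2$, all weights between the groups are at most $e^{-\beta G^2/288}$.

Attraction within a group cannot push its extreme token into the gap. The gap therefore closes at rate at most $16ne^{-\beta G^2/288}$, which gives the claim. ∎

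For fixed $D$ and $n=o(\sqrt{\beta/\log\beta})$, collapse in such a cap thus takes superpolynomial time. With $n\gg\sqrt\beta$, it can take linear time.

### 5.2 The logarithm

Consider a smooth embedded closed curve on $\mathbb S^2$ enclosing an area $\mathsf a<2\pi$. Under curve shortening, an embedded closed curve on a closed surface stays embedded, and either exists forever or shrinks to a point [Gra89]. Gauss–Bonnet gives $\partial_s\mathsf a=\mathsf a-2\pi$, so ours shrinks to a point at $S_*=\log\frac{2\pi}{2\pi-\mathsf a}$.

By Theorem 1.5, $\lceil\beta^{1/2+\delta}\rceil$ tokens placed along this curve reach any fixed small diameter before time $2\beta S_*$. Thin curves of diameter $1$ have $S_*$ arbitrarily small. Hence $\ell$ in (1.2) cannot be replaced by a constant.

### 5.3 Energy levels

Let $\mathcal E(\mu)=\iint K\,d\mu\,d\mu\in(0,1]$, which is $2\beta$ times the energy of [GKPR24]. Its value on the uniform measure is $\mathcal E_{\rm unif}\asymp\beta^{-(d-1)/2}$. Problem 1 of that paper asks for a window of energies, above the mean energy of uniform random tokens, that guarantees metastability. We give examples at the scale of the maximal energy and at the scale of $\mathcal E_{\rm unif}$.

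**Corollary 5.2.**

1. *Let $d\ge3$, $c\in(0,1)$ and $n/\sqrt\beta\to\infty$. There are configurations of diameter at least $\frac12$ with $\mathcal E\to c$ and $T_{\rm col}=O(\beta)$.*
2. *Let $d\ge2$, $c>0$, $\delta>0$ and $n\ge\beta^A$. There are configurations with $\mathcal E/\mathcal E_{\rm unif}\to1+c$ for which, at a time $O(\beta)$, all but $\delta n$ tokens lie in one ball of radius $\delta$.*

*Proof.* For part 1, put $\lfloor\sqrt c\,n\rfloor$ tokens at the center of a cap of height $\frac1{20}$ in $\mathbb S^2$. Put the rest on a regular polygon on its boundary. Pairs involving the polygon contribute $o(1)$ to the energy, and Theorem 1.3 applies with $k=1$.

For part 2, take $M_s=\mathbb S^{d-1}$. Choose $\rho_S$ with mass greater than $1-\delta$ in a ball of radius $\delta/2$, and with $|\mathbb S^{d-1}|\int\rho_S^2>1+c$. Since $\rho_0=e^{2S\Delta}\rho_S$, we can choose $S$ so that $|\mathbb S^{d-1}|\int\rho_0^2=1+c$. Now apply Theorem 1.5. By Lemma A.1, applied to $Y(0,\cdot)$, the initial energy ratio tends to this value. ∎

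A logarithmic gap remains for uniform caps. On the circle, where orbits have no curvature, we have no polynomial upper bound for uniform arcs.

**Problem.** Is (1.4) an equality for the uniform measure on a cap when $d\ge3$? Is the collapse time of a uniform arc exponential in $\beta$?

## Appendix A. Toolkit

We use the notation of §4.

**Lemma A.1 (Laplace expansion).** *Let an embedding $Y$ and a symbol $g$ depend smoothly on parameters in a compact set. Then $I(a)=h^{-m}\int gK\,\sigma(db)$ is smooth in $a$, the parameters and $h$, up to $h=0$. At $h=0$ it equals*
$$\rho_Y(a)\int_{\operatorname{ran}\Pi(a)}g(a,a,u)\,e^{-|u|^2/2}\,du .$$
*If $g$ is even or odd in $u$, then so is the Taylor series of $I$ in $h$. Replacing $\sigma$ by $\sigma_n$ changes $I$ by $O(h^{Q-m})$. Finally, $F^\sigma[Y]\to F_0[Y]$ as $h\to0$.*

*Proof.* The region away from $b=a$ contributes a function that vanishes to infinite order at $h=0$. Near $a$, use a chart and a cutoff, and substitute $b=a+hy$. Then
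$$u=\int_0^1DY(a+\tau hy)\,y\,d\tau$$
is smooth in all variables, and $|u|\ge c|y|$. Every derivative of the integrand is bounded by a polynomial times a Gaussian in $y$. This gives the smoothness and the value at $h=0$.

The substitution $(h,y)\mapsto(-h,-y)$ fixes $b$ and reverses $u$, which gives the parity. The function $b\mapsto gK$ has $C^j$ norm $O(h^{-j})$, so (4.1) gives the quadrature error.

For the last claim, take normal coordinates $y$ at $a$, and let $\mathrm{II}$ be the second fundamental form. Then
$$Y(b)-Y(a)=y+\tfrac12\mathrm{II}(y,y)+O(|y|^3),\qquad|Y(b)-Y(a)|^2=|y|^2+O(|y|^4),$$
and $d\sigma=\rho_Y(a)\big(1+y\cdot\nabla\log\rho_Y+O(|y|^2)\big)dy$. The attention average of $Y(b)-Y(a)$ is therefore $h^2(\nabla\log\rho_Y+\frac12\mathbf H_Y)+O(h^3)$, and that of $|u|^2$ tends to $m$. ∎

**Lemma A.2 (Compactness).** *Fix $s$ and let $h\to0$. Suppose that $\|\eta\|$ and $\mathsf D$ stay bounded, and that $\int\eta\cdot\varphi\,d\sigma_n\to0$ for every smooth $\varphi$. Then $\|\eta\|\to0$.*

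*Proof.* For $a\in M$, let $p_a$ be the probability measure proportional to $K(a,b)^2\sigma_n(db)$. Its normalizing constant is of order $h^m$. Let $\bar\eta(a)$ and $\mathsf v(a)$ be the mean and variance of $\eta$ under $p_a$.

With $y$ the midpoint of $Y(b)$ and $Y(b')$, we have
$$K(a,b)^2K(a,b')^2=K(b,b')\,e^{-2|Y(a)-y|^2/h^2}.$$
The last factor has $\sigma$-integral $O(h^m)$, uniformly in $y$. Since $\mathsf v(a)=\frac12\iint|\eta(b)-\eta(b')|^2\,dp_a\,dp_a$, it follows that $\int\mathsf v\,d\sigma\le Ch^2\mathsf D$.

The gradient of $\bar\eta$ is the covariance of $\eta$ with $\nabla_a\log K^2$ under $p_a$. Hence $|\nabla\bar\eta|^2\le Ch^{-2}\mathsf v$.

By Lemma A.1 at scale $h/\sqrt2$, for every smooth $\varphi$ we have $\int\varphi(a)\,p_a(db)\,\sigma(da)=(\varphi(b)+o(1))\,\sigma_n(db)$, uniformly in $b$. Consequently
$$\int|\eta|^2d\sigma_n=(1+o(1))\int\big(|\bar\eta|^2+\mathsf v\big)\,d\sigma,$$
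and $\bar\eta\rightharpoonup0$ in $L^2(\sigma)$. As $\bar\eta$ is bounded in $H^1(M)$, Rellich's theorem gives $\bar\eta\to0$ in $L^2(\sigma)$. The lemma follows. ∎
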